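# Sharp Rational Expression Rates for Posterior Expectations with a Fixed Number of Gaussian Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the degree that a rational function needs in order to approximate the data-to-QoI map of a Bayesian inverse problem with $K$ observations and additive Gaussian noise of level $\sigma\le1$. The data range over the unit ball, and the quantity of interest (QoI) is bounded by one. Prior and forward map are arbitrary, except that the noiseless response lies in the unit ball with prior probability at least $1/2$. For every fixed $K$, the worst-case degree needed for uniform error $e^{-L}$, $L\ge3$, has exact order
$$\frac{L}{\log(1+\sigma\sqrt L)},$$
jointly in $\sigma$ and $L$. At small noise this is $\sigma^{-1}\sqrt L$, whereas polynomials need degree of order at least $\sigma^{-2}L$ for large $L$. The upper bound is attained by probability measures that approximate the whole posterior in total variation. Its constant is $O(K^{3/2})$, and it must grow at least like $K^{1/2}$.

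**Key words:** Bayesian inverse problems, small noise limit, multivariate rational approximation, lower bounds

**Subject Classification:** 41A20, 41A25, 41A63, 62F15

## 1 Introduction

When a Bayesian inverse problem is solved for many data vectors $\delta$, it pays to replace the map from $\delta$ to the posterior expectation by a surrogate. This map is a quotient $Z'(\delta)/Z(\delta)$, so rational functions are natural candidates. With Gaussian noise, $Z$ and $Z'$ are entire, however rough the forward model is.

As the noise level $\sigma$ decreases, this regularity becomes hard to use. On a fixed set of data, $Z$ can vary by a factor $\exp(c\sigma^{-2})$. The quotient can develop layers of width $\sigma^2$ along many interfaces, whose geometry depends on the prior. We ask what the best rational surrogate costs when nothing is assumed about that geometry.

### 1.1 Previous Work

Herrmann, Schwab and Zech [6] proved holomorphy of the data-to-QoI map. They obtained the error $C e^{-\kappa n}$ for polynomials of coordinate degree $n$ and some $\kappa>0$. For quotients of Taylor polynomials they obtained $C_\kappa e^{-\kappa n}$ for every $\kappa>0$ [6, Propositions 5.2 and 5.3]. Their constants depend on $K$ and on the noise covariance. They give no lower bounds, and they leave the small noise limit open.

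Small noise asymptotics at a fixed data vector are studied in [14]. For finitely supported priors the data-to-QoI map is a softmax average. Fast algorithms evaluate such averages at any temperature [7], but they use geometric data structures and do not give degree bounds. Ma, Wu and Yang [8] found the same function of $\sigma$ and $L$ as above for the number of components needed to approximate a univariate Gaussian mixture density. Their error criteria do not control the posterior at data where $Z$ is very small.

That rational functions can outperform polynomials goes back to Newman [12], and the univariate theory is presented in [13]. Multivariate results concern, for example, Sobolev classes [4] and functions with curves of singularities [1].

### 1.2 Contributions

Our main result, Theorem 5.7, gives matching upper and lower bounds for fixed $K$, for bounded QoIs and under the normalization of Section 2. The optimal worst-case degree has order
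$$\sigma^{-1}\sqrt L\quad(3\le L\le\sigma^{-2}),\qquad\qquad L/\log(e\sigma^2L)\quad(L\ge\max\{3,\sigma^{-2}\}).$$
At fixed noise, the rate of [6, Proposition 5.3] therefore improves to $\exp(-cn\log n)$, and no further. At small noise, the error decays like $\exp(-\kappa\sigma^2n^2)$ for $n\le\sigma^{-2}$. Convergence thus starts at degree of order $\sigma^{-1}$, although a denominator that approximates $Z$ within a factor two can require degree of order $\sigma^{-2}$.

We also bound the effect of the number of observations. The best $\kappa$ lies between $cK^{-3}$ and $CK^{-1/2}$. For $K\ge\sigma^{-2}\ge L\ge3$, the optimal degree has exact order $\sigma^{-2}$, with absolute constants.

The main work is the upper bound for $L\le\sigma^{-2}$. We construct a rational partition of unity adapted to the local geometry of the posterior, and use it to glue local Taylor expansions. The proof borrows the following ideas:

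- the entropic barrier of Bubeck and Eldan [3], the calculus of self-concordant functions [11], and an inequality of Fradelizi [5];
- the commutator formula for Christoffel–Darboux kernels (see, e.g., [2]), and a growth bound for Hilbert functions that goes back to Macaulay [9];
- confidence amplification by repeated sampling, in the spirit of Nemirovsky and Yudin [10].

### 1.3 Outline

Section 2 fixes the setting, and Section 3 presents the examples behind the lower bounds. Section 4 describes the local regularity of the posterior. Section 5 proves the expression rates, with one proof deferred to Appendix A. Section 6 draws conclusions.

### 1.4 Notation

We write $|\cdot|$ for the Euclidean norm and $B$ for the closed unit ball of $\mathbb R^K$. Degree means total degree. For a signed measure, $\|\mu\|=\sup_{|\phi|\le1}|\int\phi\,d\mu|$. The letters $c,C$ denote positive **absolute** constants, which may change from line to line. Throughout,
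$$\lambda:=\sigma^{-2}\ge1,\qquad L\ge3.$$

We use two classical facts (see [15]). First, Bernstein's growth lemma and the bound $|z\pm\sqrt{z^2-1}|\le e^{|z|}$ give, for a univariate polynomial $p$ of degree at most $n$,
$$|p(z)|\le e^{n|z|/b}\max_{[-b,b]}|p|,\qquad z\in\mathbb C,\ b>0. \tag{1}$$
Second, in the upper half-disc of radius $\rho$, the harmonic measure of the arc at $z$ is at most
$$\tfrac4\pi\arctan(|z|/\rho). \tag{2}$$

## 2 Bayesian Inverse Problems

Let $(X,\pi_0)$ be a probability space and $G:X\to\mathbb R^K$ a measurable forward map. We observe $\delta=G(u)+\eta$, where $u\sim\pi_0$ and $\eta\sim N(0,\sigma^2I)$ are independent. The posterior is
$$\pi^\delta(du)=\frac{e^{-\lambda|\delta-G(u)|^2/2}}{Z(\delta)}\,\pi_0(du),\qquad Z(\delta)=\int_Xe^{-\lambda|\delta-G|^2/2}\,d\pi_0 .$$
For a measurable QoI $\phi:X\to[-1,1]$, the data-to-QoI map is $f(\delta)=\mathbb E^{\pi^\delta}[\phi]$. We call the model *admissible* if
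$$\pi_0(|G|\le1)\ge\tfrac12 .$$

Admissibility only fixes the units. Given a positive definite noise covariance $\Sigma$ and a compact set of data, choose $r\ge1$ such that $|\Sigma^{-1/2}\delta|\le r$ on that set and $\pi_0(|\Sigma^{-1/2}G|\le r)\ge1/2$. The substitution $\delta\mapsto\Sigma^{-1/2}\delta/r$ produces an admissible model with data in $B$ and $\sigma=1/r$.

**Definition 2.1** Let $n_K(\lambda,L)$ be the least $n$ with the following property. For every admissible model and every $|\phi|\le1$, there are real polynomials $P,Q$ of degree at most $n$ such that $Q>0$ on $B$ and $\sup_B|f-P/Q|\le e^{-L}$.

**Definition 2.2** A *rational posterior of degree $n$* is a family
$$\tilde\pi^\delta(du)=\frac{p(\delta,u)\,\pi_0(du)}{\int_X p(\delta,\cdot)\,d\pi_0},\qquad\delta\in B.$$
Here $p\ge0$ is a polynomial of degree at most $n$ in $\delta$ with bounded measurable coefficients, and the denominator is positive on $B$.

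A rational posterior with $\sup_B\|\pi^\delta-\tilde\pi^\delta\|\le e^{-L}$ provides the approximants of Definition 2.1 for all $\phi$ at once, with a common denominator.

## 3 Examples

**Example 3.1 (Parity)** Let $X=\{-1,1\}^N$ and $b_j=-1+(2j-1)/N$ for $1\le j\le N$. Set
$$G(u)=\frac{e_1}N\sum_ju_j,\qquad\phi(u)=\prod_ju_j,\qquad\pi_0(u)\propto\exp\Big(\frac\lambda2|G(u)|^2-\frac\lambda N\sum_jb_ju_j\Big).$$
The posterior is proportional to $\prod_j\exp(\lambda u_j(\delta_1-b_j)/N)$. Hence
$$f(\delta)=\prod_{j=1}^N\tanh\frac{\lambda(\delta_1-b_j)}N. \tag{3}$$

**Example 3.2 (Independent signs)** Let $\pi_0$ be uniform on $\{-1,1\}^K$, and let $G(u)=u/\sqrt K$ and $\phi(u)=K^{-1}\sum_iu_i$. Then
$$f(\delta)=\frac1K\sum_{i=1}^K\tanh\frac{\lambda\delta_i}{\sqrt K}.$$

**Remark 3.3** Example 3.1 arises in elliptic inversion. Consider $-(aq')'=1$ on $(-1,1)$ with $q(\pm1)=0$. For $s,t\in[-1,1]$, let $1/a=2+s$ on $|x|<1/2$ and $1/a=2+t$ elsewhere. Then $q'=-x/a$, so
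$$8\big(q(0)-q(\tfrac12)\big)-2=s,\qquad\tfrac83q(\tfrac12)-2=t .$$
Take these two functionals as observation and QoI. Every joint law on $[-1,1]^2$ is then induced by a prior on uniformly elliptic coefficients.

## 4 Local Regularity of the Posterior

### 4.1 A Family of Local Norms

The posterior covariance at one data vector says little about the posterior nearby, because a remote mode of tiny mass may take over abruptly. We therefore measure distances with the Hessian of a regularized potential.

We use the following result [3, Lemma 2]: a centered real random variable $Y$ with log-concave law satisfies $|\mathbb EY^3|\le2(\mathbb EY^2)^{3/2}$.

**Lemma 4.1** *Let $g\in C^2(\mathbb R^K)$ have a positive definite Hessian and satisfy $|\nabla g|\le T$. There is a smooth function $F$, with positive definite Hessian and $|\nabla F|\le T$, such that*
$$\|h\|_y:=(h^\top\nabla^2F(y)h)^{1/2},\qquad\Delta(x,y):=(\nabla F(x)-\nabla F(y))\cdot(x-y)\ge0$$
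*have the following properties.*

*(i) If $\|h\|_y\le1/2$, then $g(y+h)+g(y-h)-2g(y)\le3K$.*

*(ii) For all $x,y,z\in\mathbb R^K$ and $0<\beta\le1$,*
$$\|x-y\|_y\le8\sqrt\beta\,\Big(1+\frac{\Delta(x,z)}\beta\Big)\Big(1+\frac{\Delta(y,z)}\beta\Big).$$

**Proof.** The convex conjugate $g^*$ is bounded below. Its domain lies in $\{|p|\le T\}$ and contains the open set $\nabla g(\mathbb R^K)$. Define
$$F(x)=\log\int e^{x\cdot p-g^*(p)}\,dp .$$
Then $\nabla F(x)$ and $\nabla^2F(x)$ are the mean and the covariance of the log-concave probability density $\rho_x(p)\propto e^{x\cdot p-g^*(p)}$. In particular, $|\nabla F|\le T$ and $\nabla^2F$ is positive definite.

**Step 1.** Let $x\ne y$, $h=x-y$ and $r=\|h\|_y$. The function $v(t)=\|h\|_{y+th}^2$ is the variance of $h\cdot p$ under $\rho_{y+th}$, and $v'(t)$ is its third central moment. Marginals of log-concave laws are log-concave, so $|v'|\le2v^{3/2}$. Thus $v^{-1/2}$ is 1-Lipschitz.

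For $t\ge0$ this gives $v(t)\ge r^2/(1+tr)^2$, and also $v(t)\le r^2/(1-tr)^2$ when $tr<1$. Since $\Delta(x,y)=\int_0^1v$, we obtain $\Delta(x,y)\ge r^2/(1+r)$, and $\Delta(x,y)\le r^2/(1-r)$ if $r<1$. Hence
$$r\le\sqrt{\Delta(x,y)}+\Delta(x,y),\qquad\text{and}\qquad\Delta(x,y)\le\tfrac12\ \text{ if }r\le\tfrac12. \tag{4}$$
Put $D_y(x)=F(x)-F(y)-\nabla F(y)\cdot(x-y)=\int_0^1(1-t)v(t)\,dt$. Then $D_y(x)\le\Delta(x,y)$ and $D_y(x)\ge r-\log(1+r)\ge r/2-1/4$. That is,
$$\|x-y\|_y\le2D_y(x)+\tfrac12. \tag{5}$$

**Step 2.** We prove (i), starting with the inequality of [5]. Fix $x$ and let $U(p)=g^*(p)+g(x)-x\cdot p$. This function is convex and nonnegative, and it vanishes at $p_0=\nabla g(x)$.

For $0<s<1$ we have $U(p_0+s(p-p_0))\le sU(p)$, whence $\int e^{-sU}\le s^{-K}\int e^{-U}$. By Jensen's inequality, $(1-s)\mathbb E^{\rho_x}U\le-K\log s$. Letting $s\uparrow1$ and applying Jensen's inequality again gives $U(\nabla F(x))\le K$. By the definition of $g^*$,
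$$g(x)-g(y)\le K+\nabla F(x)\cdot(x-y)\qquad\text{for all }x,y.$$
Add the cases $x=y\pm h$. By (4), the second difference in (i) is at most
$$2K+\Delta(y+h,y)+\Delta(y-h,y)\le2K+1\le3K.$$

**Step 3.** We prove (ii). Let $\|h\|_z=1/2$. By (5) and (4),
$$\begin{aligned}2\|h\|_y&\le\|z+h-y\|_y+\|z-h-y\|_y\le2D_y(z+h)+2D_y(z-h)+1\\&=4D_y(z)+2D_z(z+h)+2D_z(z-h)+1\le4\Delta(y,z)+3 .\end{aligned}$$
Write $\alpha_x=1+\Delta(x,z)/\beta$ and $\alpha_y=1+\Delta(y,z)/\beta$. By homogeneity, $\|\cdot\|_y\le4\alpha_y\|\cdot\|_z$. Since $\Delta$ is symmetric, (4) gives $\|x-z\|_z\le\frac32\sqrt\beta\,\alpha_x$ and $\|z-y\|_y\le\frac32\sqrt\beta\,\alpha_y$. Therefore
$$\|x-y\|_y\le\|x-z\|_y+\|z-y\|_y\le6\sqrt\beta\,\alpha_x\alpha_y+\tfrac32\sqrt\beta\,\alpha_y\le8\sqrt\beta\,\alpha_x\alpha_y.\qquad\square$$

### 4.2 Local Expansions

Assume that $G$ is bounded, and let $m$ be even. The polynomial $E_m(w)=\sum_{j\le m}w^j/j!$ is positive on $\mathbb R$. For $x,y\in\mathbb R^K$ define
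$$W_{x,y}=\lambda(x-y)\cdot(G-\mathbb E^{\pi^y}G),\qquad\mu_y^x=E_m(W_{x,y})\,\pi^y .$$
The positive measure $\mu_y^x$ is a polynomial of degree at most $m$ in $x$.

**Lemma 4.2** *For every $\vartheta>0$ there is $b\ge0$, with $b\ge1$ if $\vartheta\le1$, such that*
$$\|\mu_y^x-b\pi^x\|\le\vartheta^m\,\mathbb E^{\pi^y}e^{|W_{x,y}|/\vartheta}.$$

**Proof.** Write $W=W_{x,y}$. If $\vartheta\le1$, take $b=\mathbb E^{\pi^y}e^W$, which is at least one by Jensen's inequality. Then $b\pi^x=e^W\pi^y$, and $|e^W-E_m(W)|\le\sum_{j>m}|W|^j/j!\le\vartheta^me^{|W|/\vartheta}$. If $\vartheta>1$, take $b=0$ and use $E_m(W)\le\vartheta^me^{|W|/\vartheta}$. $\square$

We shall also use that a positive measure $\mu\neq0$, a probability measure $\pi$ and a number $b>0$ satisfy
$$\Big\|\frac\mu{\|\mu\|}-\pi\Big\|\le\frac{|b-\|\mu\||}b+\frac{\|\mu-b\pi\|}b\le\frac{2\|\mu-b\pi\|}b. \tag{6}$$

## 5 Rational Expression Rates

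### 5.1 Rational Partitions of Unity

A *rational partition of unity of degree $n$* is a finite family $w_j=p_j/\sum_ip_i$. The $p_j$ are nonnegative polynomials of degree at most $n$ whose sum is positive on $B$.

The next lemma gives an error of order $n^{-2}$ with no bound on the derivatives of $\xi$. It is the source of the improvement from $\sigma^{-2}$ to $\sigma^{-1}$.

**Lemma 5.1** *Let $\xi:B\to B$ be continuous and $n\ge1$. There are a rational partition of unity $(w_j)$ of degree $2n$ and points $z_j\in B$ such that*
$$\sum_jw_j(x)\,(\xi(x)-\xi(z_j))\cdot(x-z_j)\le(5K/n)^2\qquad\text{for all }x\in B.$$

**Proof. Step 1.** Put $d(x,z)=(\xi(x)-\xi(z))\cdot(x-z)$ and $\tau=(5K/n)^2$. Consider the convex cone in $C(B)$ generated by the functions $q^2(\tau-d(\cdot,z))$, where $\deg q\le n$ and $z\in B$. If it contains a strictly positive function $\sum_jq_j^2(\tau-d(\cdot,z_j))$, then $p_j=q_j^2$ proves the lemma.

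Otherwise the Hahn–Banach theorem separates this cone from the open cone of strictly positive functions. We obtain a probability measure $\mu$ on $B$ such that
$$\int q(x)^2d(x,z)\,\mu(dx)\ge\tau\int q^2\,d\mu\qquad(\deg q\le n,\ z\in B). \tag{7}$$
We show that no such measure exists.

**Step 2.** Let $V_k\subset L^2(\mu)$ be the space of polynomials of degree at most $k$, and let $N_k=\dim V_k$. We claim that
$$kN_k\le(k+K)N_{k-1}. \tag{8}$$
The polynomials that vanish $\mu$-almost everywhere form an ideal. Fix a graded monomial order, and let $S\subset\mathbb N_0^K$ consist of the exponents that are not leading exponents of elements of this ideal. Then $S$ is downward closed, and $N_k$ is the cardinality of
$$S_k=\Big\{(\nu_0,\dots,\nu_K)\in\mathbb N_0^{K+1}:(\nu_1,\dots,\nu_K)\in S,\ \sum_{i=0}^K\nu_i=k\Big\}.$$
For each $i$, subtracting the $i$-th unit vector maps $\{\nu\in S_k:\nu_i\ge1\}$ injectively into $S_{k-1}$. Hence
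$$kN_k=\sum_{\nu\in S_k}\sum_{i=0}^K\nu_i\le\sum_{\nu\in S_{k-1}}\sum_{i=0}^K(\nu_i+1)=(k+K)N_{k-1},$$
which is (8). With $r=\lfloor n/(2K)\rfloor$, it follows that
$$N_n\le(1+2K/n)^rN_{n-r}\le eN_{n-r}. \tag{9}$$

**Step 3.** Let $\Pi_k$ be the orthogonal projection onto $V_k\ominus V_{k-1}$, with $V_{-1}=\{0\}$, and let $h_k$ be its rank. Polynomials are dense in $L^2(\mu)$, so $\sum_k\Pi_k=I$. Define
$$A=\sum_ka_k\Pi_k,\qquad a_k=\min\{r+1,(n+1-k)_+\}.$$
The operator $A$ has a symmetric kernel $A(x,z)$, which is a polynomial of degree at most $n$ in $x$. Moreover,
$$\iint A(x,z)^2\,d\mu\,d\mu=\sum_ka_k^2h_k\ge(r+1)^2N_{n-r}>0. \tag{10}$$

Regard the coordinates $x_i$ and $\xi_i$ as multiplication operators. For a multiplication operator $M$, the commutator $[M,A]$ has kernel $(M(x)-M(z))A(x,z)$ and blocks $\Pi_l[M,A]\Pi_k=(a_k-a_l)\Pi_lM\Pi_k$. Since $x_i$ is self-adjoint and maps $V_k$ into $V_{k+1}$, we have $\Pi_lx_i\Pi_k=0$ for $|k-l|\ge2$. In the Hilbert–Schmidt inner product, therefore,
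$$\begin{aligned}\iint A(x,z)^2d(x,z)\,d\mu\,d\mu&=\sum_{i=1}^K\big\langle[\xi_i,A],[x_i,A]\big\rangle\\&=2\sum_{k=0}^n(a_k-a_{k+1})^2\sum_{i=1}^K\big\langle\Pi_{k+1}\xi_i\Pi_k,\ \Pi_{k+1}x_i\Pi_k\big\rangle .\end{aligned}$$
Because $|\xi|\le1$ and $|x|\le1$, both $\sum_i\|\xi_i\Pi_k\|_{HS}^2$ and $\sum_i\|x_i\Pi_k\|_{HS}^2$ are at most $h_k$. By Cauchy–Schwarz, the inner sum is at most $h_k$. Since $|a_k-a_{k+1}|\le1$, the whole expression is at most $2N_n$.

Now take $q=A(\cdot,z)$ in (7) and integrate over $z$. By (9) and (10),
$$\tau\le\frac{2e}{(r+1)^2}\le\frac{8eK^2}{n^2}<\frac{25K^2}{n^2},$$
a contradiction. $\square$

Lemma 5.1 controls a first moment, whereas gluing expansions of degree $m$ requires an $m$-th moment. We obtain it by drawing $2m$ nodes independently and selecting a center for them.

**Proposition 5.2** *In the setting of Lemma 4.1, let $T\ge1$ and $m\in\mathbb N$. There are a rational partition of unity $(v_J)$ of degree at most $CmK\sqrt T$ and points $y_J\in B$ such that*
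$$\sum_Jv_J(x)\,\big(2\|x-y_J\|_{y_J}\big)^m\le e^{-m}\qquad\text{for all }x\in B.$$

**Proof.** Let $\beta=200^{-2}$. Apply Lemma 5.1 with $\xi=\nabla F/T$ and $n=\lceil1000K\sqrt T\rceil$. This gives $\sum_jw_j(x)\Delta(x,z_j)\le\beta$ on $B$. For $J=(j_1,\dots,j_{2m})$ put
$$v_J=\prod_{i=1}^{2m}w_{j_i},\qquad H_J(x)=\prod_{i=1}^{2m}\Big(1+\frac{\Delta(x,z_{j_i})}\beta\Big).$$
Then $(v_J)$ is a rational partition of unity of degree $4mn$, and $\sum_Jv_JH_J\le2^{2m}$ on $B$.

Let $y_J$ minimize $H_J$ over $B$. Multiplying the inequalities of Lemma 4.1(ii) for $z=z_{j_1},\dots,z_{j_{2m}}$ gives, for $x\in B$,
$$\|x-y_J\|_{y_J}^{2m}\le(8\sqrt\beta)^{2m}H_J(x)H_J(y_J)\le(8\sqrt\beta)^{2m}H_J(x)^2 .$$
Take square roots and sum against $v_J(x)$. The sum in the statement is at most $(16\sqrt\beta)^m4^m=0.32^m\le e^{-m}$. $\square$

### 5.2 Upper Bounds

**Theorem 5.3** *Every admissible model has a rational posterior with $\sup_{\delta\in B}\|\pi^\delta-\tilde\pi^\delta\|\le e^{-L}$ and degree at most*
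$$CK^{3/2}\sqrt{\lambda L}\quad\text{if }L\le\lambda,\qquad\qquad\frac{CL}{\log(eL/\lambda)}\quad\text{if }L\ge\lambda .$$

**Proof. Step 1.** We reduce to bounded, nondegenerate forward maps. Let $R=1+2\sqrt{1+L/\lambda}$. Admissibility gives $Z\ge\frac12e^{-2\lambda}$ on $B$, so
$$\pi^\delta(|G|>R)\le2e^{2\lambda-\lambda(R-1)^2/2}=2e^{-2L}.$$
Conditioning the prior on $\{|G|\le R\}$ therefore changes the posterior by at most $4e^{-2L}$ in norm. A rational posterior for the conditioned prior is also one for $\pi_0$. Since $12e^{-2L}\le e^{-L}$, it suffices to achieve the error $8e^{-2L}$ when $|G|\le R$.

Suppose that the law of $G$ spans a proper affine subspace. Projecting $G$ and $\delta$ orthogonally onto its direction space leaves the posterior unchanged and lowers $K$. If $G$ is almost surely constant, the posterior equals the prior. We may thus assume that the law of $G$ lies in no hyperplane. The function
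$$\Lambda(x)=\log\int e^{\lambda x\cdot G-\lambda|G|^2/2}\,d\pi_0$$
then has a positive definite Hessian, and $|\nabla\Lambda|\le\lambda R$.

**Step 2.** Let $L\le\lambda$, so that $R\le4$. Apply Lemma 4.1 to $g=(K/L)\Lambda$ with $T=4K\lambda/L$.

Given $x\ne y$, put $\vartheta=2\|x-y\|_y$ and $h=(x-y)/\vartheta$. By Lemma 4.1(i),
$$\mathbb E^{\pi^y}e^{W_{x,y}/\vartheta}\cdot\mathbb E^{\pi^y}e^{-W_{x,y}/\vartheta}=e^{\Lambda(y+h)+\Lambda(y-h)-2\Lambda(y)}\le e^{3L}.$$
Both factors are at least one, so $\mathbb E^{\pi^y}e^{|W_{x,y}|/\vartheta}\le2e^{3L}$. Lemma 4.2 yields $b_y(x)\ge0$ with
$$\|\mu_y^x-b_y(x)\pi^x\|\le2e^{3L}\big(2\|x-y\|_y\big)^m, \tag{11}$$
and $b_y(x)\ge1$ whenever $2\|x-y\|_y\le1$. For $x=y$, this holds with $b_y(x)=1$.

Let $m$ be the least even integer with $m\ge5L$. Take $v_J$ and $y_J$ from Proposition 5.2, and set
$$\mu^x=\sum_Jv_J(x)\,\mu_{y_J}^x,\qquad b(x)=\sum_Jv_J(x)\,b_{y_J}(x).$$
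By (11) and Proposition 5.2, $\|\mu^x-b(x)\pi^x\|\le2e^{3L-m}\le2e^{-2L}$ on $B$. By Markov's inequality and Proposition 5.2, $b(x)\ge1-e^{-m}\ge1/2$. So (6) shows that $\tilde\pi^x=\mu^x/\|\mu^x\|$ has error at most $8e^{-2L}$.

The common denominator of the $v_J$ cancels in this normalization. Hence $\tilde\pi^x$ is a rational posterior of degree at most $m+CmK\sqrt T\le CK^{3/2}\sqrt{\lambda L}$.

**Step 3.** Let $L\ge\lambda$, so that $R\le4\sqrt{L/\lambda}$. Now a single expansion at $y=0$ suffices. For $x\in B$ we have $|W_{x,0}|\le8\sqrt{\lambda L}$. Lemma 4.2 with $\vartheta=e^{-1}\sqrt{\lambda/L}$ gives
$$\|\mu_0^x-b\pi^x\|\le(eL/\lambda)^{-m/2}e^{22L},\qquad b\ge1.$$
Take the least even $m\ge48L/\log(eL/\lambda)$, and note that $L/\log(eL/\lambda)\ge\lambda\ge1$. By (6), the normalized measure has error at most $2e^{-2L}$. $\square$

### 5.3 Lower Bounds

The first bound rests on sign alternation, and the second on a count of dimensions.

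**Proposition 5.4** *We have $n_K(\lambda,L)\ge c\sqrt{\lambda L}$. If $L\ge\lambda$, we also have $n_K(\lambda,L)\ge cL/\log(eL/\lambda)$.*

**Proof.** The function (3) alternates in sign at the points $t_ie_1$, where $t_i=-1+2i/N$ and $0\le i\le N$. For fixed $i$, the distances $|t_i-b_j|$ are odd multiples of $1/N$, and each occurs at most twice. The $k$-th smallest is therefore at least $k/(2N)$, and
$$-\log|f(t_ie_1)|\le I_N:=\int_0^N\log\coth\frac{\lambda s}{2N^2}\,ds .$$
If $I_N<L$, the numerator of any approximant with error $e^{-L}$ has $N$ sign changes on the first axis. Its degree is then at least $N$.

From $\int_0^\infty\log\coth s\,ds=\pi^2/8$ and $\coth s\le1+1/s$, we get
$$I_N\le\frac{\pi^2N^2}{4\lambda},\qquad I_N\le\int_0^N\log\frac{N+2N^2/\lambda}s\,ds=N\log\big(e(1+2N/\lambda)\big).$$
The first estimate permits $N=\lfloor\sqrt{\lambda L/3}\rfloor\ge1$. For $L\ge\lambda$, the second permits $N=\lfloor L/(3\log(eL/\lambda))\rfloor$. If this number is zero, the bound $n_K\ge1$ just obtained suffices. $\square$

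**Proposition 5.5** *We have $n_K(\lambda,L)\ge c\sqrt{\lambda\min\{K,\lambda\}}$.*

**Proof.** Let $k=\min\{K,\lfloor\lambda/256\rfloor\}$. If $k<2$, then $\min\{K,\lambda\}<512$, and Proposition 5.4 gives the claim. Assume $k\ge2$.

For independent uniform points $y,y'$ in the unit ball of $\mathbb R^k\subset\mathbb R^K$,
$$\mathbb Ee^{-\lambda|y-y'|^2/2}\le(2/\lambda)^{k/2}\,\Gamma(k/2+1)\le(k/\lambda)^{k/2}=:\theta .$$
Draw $\lceil1/(4\theta)\rceil$ such points. By Markov's inequality, each of them satisfies $\sum_{j\ne i}e^{-\lambda|y_i-y_j|^2/2}\le1/2$ with probability at least $1/2$. Deleting the others from a suitable draw leaves $M\ge1/(8\theta)$ points with this property.

Let $\pi_0$ be uniform on these points, and let $G$ be the identity. Then $\pi^{y_i}(\{y_i\})\ge2/3$. For any choice of signs $\phi(y_i)=\pm1$, it follows that $\phi(y_i)f(y_i)\ge1/3>e^{-L}$.

Polynomials of degree $n=n_K(\lambda,L)$ must therefore realize every sign pattern on these points. So the $M$ point evaluations are linearly independent, and
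$$\tfrac18(\lambda/k)^{k/2}\le M\le\binom{n+k}k\le\big(e(n+k)/k\big)^k.$$
As $e\,8^{1/k}<8$, we conclude that $n\ge\sqrt{k\lambda}/8-k\ge\sqrt{k\lambda}/16$. Finally, $k\ge\min\{K,\lambda\}/512$. $\square$

These two bounds might suggest that $K$ stops mattering once $L\ge K$. The next result, proved in Appendix A, shows that this is false.

**Proposition 5.6** *There are absolute constants $c,C>0$ with the following property. If $K\ge2$, $L\ge C\log K$ and $\lambda=K^{3/2}L$, then*
$$n_K(\lambda,L)\ge cKL=cK^{1/4}\sqrt{\lambda L}.$$

### 5.4 The Optimal Degree

**Theorem 5.7** *Let $K\ge1$, $\lambda=\sigma^{-2}\ge1$ and $L\ge3$. The worst-case degree of Definition 2.1 satisfies the following bounds.*

*(i) If $L\le\lambda$, then*
$$c\min\big\{\lambda,\sqrt{\lambda(K+L)}\big\}\le n_K(\lambda,L)\le C\min\big\{\lambda,K^{3/2}\sqrt{\lambda L}\big\}.$$

*(ii) If $L\ge\lambda$, then*
$$\frac{cL}{\log(eL/\lambda)}\le n_K(\lambda,L)\le\frac{CL}{\log(eL/\lambda)}.$$

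*In both cases,*
$$\frac{cL}{\log(1+\sigma\sqrt L)}\le n_K(\lambda,L)\le\frac{CK^{3/2}L}{\log(1+\sigma\sqrt L)}.$$
*The upper bounds are attained by rational posteriors, in total variation.*

**Proof.** The lower bounds follow from Propositions 5.4 and 5.5, and the upper bounds from Theorem 5.3. The bound $C\lambda$ in (i) is Theorem 5.3 at the accuracy $e^{-\lambda}\le e^{-L}$. For the last display, note that $\log(1+t)$ is comparable to $t$ for $0<t\le1$, and to $\log(et^2)$ for $t\ge1$. $\square$

**Corollary 5.8** *For every admissible model, every $|\phi|\le1$ and every $n\le\sigma^{-2}$, some rational function of degree at most $n$ approximates $f$ on $B$ with error at most*
$$e^3\exp(-cK^{-3}\sigma^2n^2).$$
*Conversely, fix $K\ge2$. Suppose that a bound $A\exp(-\kappa\sigma^2n^2)$ holds in this generality, with $A$ and $\kappa$ depending only on $K$. Then $\kappa\le CK^{-1/2}$.*

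**Proof.** For the first claim, apply Theorem 5.3 with $L=cK^{-3}n^2/\lambda\le\lambda$. If this number is less than 3, use the zero function.

For the converse, take $\lambda=K^{3/2}L$ and $n=\lfloor c'KL\rfloor\le\lambda$, where $c'<1$ is smaller than the constant $c$ in Proposition 5.6. For large $L$, that proposition forces $\kappa n^2/\lambda\le L+\log A$. Divide by $L$ and let $L\to\infty$. $\square$

**Remark 5.9 (Comparison with the constructions of [6])** Consider Example 3.1 with $N=1$ and $\lambda\ge2$, so that $f(\delta)=\tanh(\lambda\delta_1)$. We restrict all functions to the first axis.

(a) *Polynomials of degree $n$ have error at least $c\exp(-C\sigma^2n)$.* Let $p$ have error $\varepsilon\le1$. The function $(s-i\pi/2)(p(s/\lambda)-\tanh s)$ is holomorphic on the upper half-disc of radius 2 and has modulus one at $i\pi/2$. Its modulus is at most $4\varepsilon$ on the diameter and, by (1), at most $Ce^{2n/\lambda}$ on the arc. The two-constants theorem and (2) give the claim.

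(b) *A denominator $Q$ with $1/2\le Q/Z\le2$ on $B$ has degree at least $\lambda/16-2$.* Indeed, $Z(e_1)\ge1/2$, while $Z(te_1)\le e^{-\lambda/8}$ for $|t|\le1/2$. So (1) gives $1/4\le2e^{2n-\lambda/8}$.

For fixed $K$ and $L\ll\sigma^{-2}$, the optimal rate is thus out of reach of any method that approximates the normalization constant to relative accuracy.

## 6 Conclusions and Extensions

For a fixed number of Gaussian observations and bounded QoIs, Theorem 5.7 determines the worst-case rational degree up to a constant factor, for all $\sigma\le1$ and $L\ge3$. No regularity of the forward map is needed. The estimate covers all data in $B$, including those of exponentially small likelihood. By Remark 3.3, the lower bound of Proposition 5.4 already holds for a one-dimensional diffusion equation.

Two questions remain open. First, we have not found the exact dependence on $K$ when both $K$ and $L$ are much smaller than $\sigma^{-2}$. Second, Lemma 5.1 proves existence by duality. It gives no bound on the cost of computing the coefficients or on their conditioning.

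## A Proof of Proposition 5.6

Use Example 3.2, and put $a=\lambda/\sqrt K=KL$. Let $\gamma>0$ be a small absolute constant, to be fixed in Step 3. We may assume that $L$ exceeds a large absolute constant and that $K\le e^{L/2}$.

Suppose that $|f-P/Q|\le e^{-L}$ on $B$, where $Q>0$ on $B$ and both degrees are at most $n$, with $n\ge1$. If $n>\gamma a$, there is nothing to prove. So assume $n\le\gamma a$.

**Step 1.** Put $\omega(t)=\gamma\sqrt{aL|t|}+8nt^2$. Let $x$ maximize $Q(x)\exp(-\sum_j\omega(x_j))$ over $B$. By (1), there is $s\in[-1/2,1/2]$ with $Q(sx)\ge e^{-2n}Q(x)$. Maximality gives $\sum_j(\omega(x_j)-\omega(x_j/2))\le2n$, and hence
$$\frac\gamma4\sum_{j=1}^K\sqrt{aL|x_j|}+6n|x|^2\le2n. \tag{12}$$
We shall show that $a|x_j|\ge L/400$ for every $j$. Then (12) yields $n\ge\gamma KL/160$, as required.

**Step 2.** Fix $j$, and replace the $j$-th coordinate of $x$ by $t\in[-1/2,1/2]$. The resulting segment lies in $B$, since $|x|^2\le1/3$ by (12). On it, $Kf$ equals $\tanh(at)$ plus a constant. After normalization, we obtain real polynomials $p,q$ of degree at most $n$ such that $|q(x_j)|=e^{\omega(x_j)}\ge1$ and
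$$|q(t)|\le e^{\omega(t)},\qquad|q(t)\tanh(at)-p(t)|\le e^{-L/2}|q(t)|\qquad(|t|\le\tfrac12). \tag{13}$$
In particular, $|p|\le2e^\omega$ on this interval.

Let $\chi$ be the harmonic measure of the arc in the upper half-disc of radius $1/2$. With the principal square root, consider the harmonic function
$$\sqrt2\,\gamma\operatorname{Re}\sqrt{-iaLt}+8n\operatorname{Re}t^2+5n\chi(t).$$
It equals $\omega$ on the diameter and is at least $\omega(1/2)+n$ on the arc. By (1) and the maximum principle, it majorizes $\log|q|$ and $\log|p/2|$. Using (2), $n\le\gamma a$, $L/a\le1/2$ and complex conjugation, we find
$$|q(t)|,\ \tfrac12|p(t)|\le e^{C_1\gamma L}\qquad(t\in\mathbb C,\ |t|\le L/a). \tag{14}$$
The absolute constant $C_1$ does not depend on $\gamma$.

**Step 3.** Put $E(s)=q(s/a)\sinh s-p(s/a)\cosh s$. On the upper half-disc of radius $L/50$, (14) gives $|E|\le3e^{C_1\gamma L+L/50}$. On its diameter, (13) improves this bound by the factor $e^{-L/2}$. By (2), the diameter has harmonic measure at least $2/5$ at points with $|s|\le L/100$.

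Let $M=\lfloor L/400\rfloor$ and $s_k=i\pi(k-\frac12)$ for $1\le k\le M$. These are zeros of $\cosh$, with $|s_k|\le\pi M\le L/100$. The two-constants theorem gives
$$|q(s_k/a)|=|E(s_k)|\le3e^{C_1\gamma L-0.18L}.$$

Suppose that $s_0=ax_j$ satisfies $|s_0|\le\pi M$. Interpolate $q(\cdot/a)$ at $s_1,\dots,s_M$. At $s_0$, the moduli of the Lagrange basis polynomials sum to at most
$$\sum_{k=1}^M\frac{(2M)^{M-1}}{(k-1)!\,(M-k)!}=\frac{(4M)^{M-1}}{(M-1)!}\le(4e)^M .$$
Hermite's integral formula on the circle $|s|=L$, together with (14), bounds the interpolation error at $s_0$ by $2(2/99)^Me^{C_1\gamma L}$. Therefore
$$1\le|q(x_j)|\le e^{C_1\gamma L}\Big(3(4e)^Me^{-0.18L}+2(2/99)^M\Big).$$
For $\gamma=1/(400C_1)$ and large $L$, the right side is less than one. This contradiction shows that $a|x_j|>\pi M\ge L/400$. $\square$
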